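\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Med}{\mathrm{M}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{\bf Deep learning under strong mixing: Oracle inequalities with leading constant one in any input dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
Consider observations whose strong mixing coefficients decay like $\exp(-cj^\gamma)$. The known oracle inequality for sparse-penalized deep networks has leading constant two and, for $\gamma<1$, effective sample size $n^{\gamma/(\gamma+1)}$. For strongly convex risks and wide networks, we show that the same estimator satisfies an inequality with leading constant one, with high probability. Its effective sample size is $n$ up to logarithms in fixed input dimension, and at least of order $n^\gamma$ in every dimension. We then construct a network estimator whose remainder is the usual one for independent data multiplied by $(\log n)^{1/\gamma}$. This bound also has leading constant one, and holds in every dimension for all competitors of complexity up to order $n^\gamma$. Lower bounds for regression and classification show that the factor $(\log n)^{1/\gamma}$ and the restriction on the complexity are both necessary.

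\section{Introduction}
Adaptive rates for deep neural networks (DNN) are usually derived from oracle inequalities. These are available for independent data \cite{SH,OK}, $\beta$-mixing data \cite{KFK} and Markov chains \cite{AK}. Strong mixing asks less of the process. The difference matters when there are many inputs, because $\beta$-mixing coefficients can deteriorate with the dimension even in simple models \cite{HW}.

We observe $Z_1,\dots,Z_n$ from a stationary process $Z_t=(X_t,Y_t)\in[0,1]^d\times\mathcal Y$, where $d$ may depend on $n$. For a loss $\ell:\R\times\mathcal Y\to[0,\infty)$, write
\[
R(h)=\E\,\ell(h(X_0),Y_0),\qquad \Ex(h)=R(h)-R(h^*),
\]
where $h^*$ minimizes $R$ over all measurable functions. The sparse-penalized DNN (SPDNN) estimator $\widehat h_n$ minimizes, over a class of networks with parameters $\theta_j(h)$, the criterion
\begin{equation}\label{spdnn}
\frac1n\sum_{t=1}^n\ell(h(X_t),Y_t)+J_n(h),\qquad J_n(h)=\sum_j\pi(|\theta_j(h)|).
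\end{equation}
Here $\pi$ is non-decreasing, vanishes at $0$ and equals $\lambda_n$ on $(\tau_n,\infty)$.

Suppose that $\alpha(j)\le\overline\alpha\exp(-cj^\gamma)$. The main result of Kengne and Wade \cite[Theorems 4.1 and 4.2]{KW} reads
\begin{equation}\label{old}
\E\,\Ex(\widehat h_n)\le 2\inf_h\big[\Ex(h)+J_n(h)\big]+\frac{C}{n_{\rm eff}},\qquad \lambda_n\asymp\frac{(\log n)^{\nu}}{n_{\rm eff}},\quad \nu>2,
\end{equation}
with $n_{\rm eff}\asymp n^{\gamma/(\gamma+1)}$, or $n_{\rm eff}=n/(\log n)^2$ when $\gamma\ge1$. Their later general framework \cite[Theorem 3.3 and Table 1]{KW2} keeps the factor two and these sample sizes.

Among other recent results, \cite[Proposition C.1]{BKL} gives a high-probability oracle inequality for least squares on dependent data, with an unspecified leading constant, and \cite{DKMW} gives maximal inequalities under geometric strong mixing. Medians of block means are studied in \cite{LO} under $\beta$- and $\phi$-mixing, and in \cite{LT} under strong mixing. We know of no earlier oracle inequality for deep networks under strong mixing that combines leading constant one with a fast remainder. The constant matters under misspecification: \eqref{old} does not then guarantee that the risk approaches that of the best network.

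This paper contains three results.
\begin{enumerate}
\item \textbf{Leading constant one for the SPDNN estimator.} If the risk is strongly convex and the permitted width is at least $n$, then $2[\Ex(h)+J_n(h)]$ can be replaced by $\Ex(h)+2J_n(h)$. For $\gamma<1$ the effective sample size rises, up to logarithms, to $\max\{n^\gamma,\,n/d^{1/\gamma}\}$ (Theorem \ref{thm1}).
\item \textbf{The independent-data remainder in any dimension.} A tournament between sparse networks pays only $(\log n)^{1/\gamma}/n$ per unit of complexity, up to complexity of order $n^\gamma$, whatever $d$ is (Theorem \ref{thm2}). The theorem also covers arbitrary Lipschitz losses and all Bernstein exponents. On composition H\"older classes it gives the independent-data rate up to logarithms, for every $\gamma>0$ and every polynomial dimension.
\item \textbf{Lower bounds.} The factor $(\log n)^{1/\gamma}$ cannot be removed. For $\gamma<1$, no estimator learns all networks with $Cn^\gamma$ weights and $Cn^\gamma$ inputs (Theorem \ref{thm3}).
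\end{enumerate}

Several tools are borrowed. Convexity as a source of fast agnostic rates goes back to \cite{LBW}. Median-of-means tournaments are due to \cite{LM}, and the use of segments and midpoints to reach constant one to \cite{Au,Me}. The Cantor-type spacing of blocks, and the order $n^\gamma$ that it produces, come from \cite{MPR}. Discretizing in order to exploit strong mixing is an idea of \cite{Br}.

Sections \ref{s2} and \ref{s3} fix the assumptions and the networks. Section \ref{s4} states the upper bounds, Section \ref{s5} the lower bounds, and Section \ref{s6} contains the proofs.

\section{Notations and assumptions}\label{s2}
Throughout, $n\ge8$ and $F\ge1$, and $u\ge2$ is a confidence parameter.
\begin{itemize}
\item $Pg=\E g(Z_0)$, $P_ng=n^{-1}\sum_{t=1}^ng(Z_t)$ and $\mathcal F_t=\sigma(Z_i,\,i\le t)$.
\item $g_{f,f'}(x,y)=\ell(f(x),y)-\ell(f'(x),y)$ and $D(f,f')=Pg_{f,f'}^2$.
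\item $\alpha(j)=\sup\{|\Pb(E\cap E')-\Pb(E)\Pb(E')|:\ E\in\mathcal F_0,\ E'\in\sigma(Z_i,\,i\ge j)\}$.
\end{itemize}
We use the classical covariance inequality \cite[Chapter 1]{Rio}. If $U$ is $\mathcal F_t$-measurable, $W$ is a function of $(Z_i)_{i\ge t+j}$, and both take values in $[0,1]$, then $|\Cov(U,W)|\le\alpha(j)$. For values in $[-1,1]$ it follows that
\begin{equation}\label{cov}
|\Cov(U,W)|\le4\alpha(j),\qquad \E\big|\E[W\mid\mathcal F_t]-\E W\big|\le4\alpha(j).
\end{equation}

The first three assumptions below are always in force. The class $\cH$ is defined in Section \ref{s3}.
\begin{itemize}
\item[\textbf{(A1)}] The activation $\sigma$ is $C_\sigma$-Lipschitz, with $C_\sigma\ge1\vee|\sigma(0)|$.
\item[\textbf{(A2)}] $\E\ell(0,Y_0)<\infty$, and $|\ell(z,y)-\ell(z',y)|\le|z-z'|/(2F)$ for $z,z'\in[-F,F]$ and $y\in\mathcal Y$.
\item[\textbf{(A3)}] $(Z_t)$ is stationary and $\alpha(j)\le\overline\alpha\exp(-cj^\gamma)$ for all $j\ge1$, where $\overline\alpha,c,\gamma>0$.
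\item[\textbf{(A4)}] For some $\mu\in(0,1]$ and all $f,f'\in\cH$,
\[R\big(\tfrac{f+f'}2\big)\le\tfrac12R(f)+\tfrac12R(f')-\mu D(f,f').\]
\item[\textbf{(A5)}] For some $\vartheta\in(0,1]$, $\mathcal K_1>0$ and all $f\in\cH$, $D(f,h^*)\le\mathcal K_1\Ex(f)^\vartheta$.
\end{itemize}
The Lipschitz constant in (A2) is a normalization, obtained by rescaling the loss. It gives $|g_{f,f'}|\le1$ whenever $|f|,|f'|\le F$.

Condition (A4) holds if $z\mapsto\E[\ell(z,Y_0)\mid X_0]$ has second derivative bounded below by a positive constant on $[-F,F]$. This covers the logistic loss with any label distribution, the square loss with bounded responses, and the Huber loss with a bounded regression function and Gaussian or Laplace errors. If in addition $|h^*|\le F$, these examples satisfy (A5) with $\vartheta=1$.

Unless stated otherwise, $C$ denotes constants that depend only on $(\overline\alpha,c,\gamma)$. Let $Q(x)$ be the least integer $j\ge1$ with $\overline\alpha e^{-cj^\gamma}\le e^{-x}$. Then $Q(x)\le Cx^{1/\gamma}$ for $x\ge1$.

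\begin{rmrk}
Some condition like (A4) or (A5) is needed for any remainder faster than $n^{-1/2}$. Take the absolute loss, a constant input, and independent labels in $\{0,1\}$ with mean $\frac12\pm\frac1{8\sqrt n}$. The two targets are the constants $1$ and $0$, and Le Cam's two-point bound gives an excess risk $\gtrsim n^{-1/2}$. The theorems of \cite{KW} list no such condition, but their proof uses (A5) with $\vartheta=1$ when it bounds the variance of the excess loss.
\end{rmrk}

\section{Deep Neural Networks}\label{s3}
Fix $L\ge1$ and $B\ge1$. Let $\cH$ be the set of networks
\[h=A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1:[0,1]^d\to[-F,F],\]
where the $A_l$ are affine maps with coefficients in $[-B,B]$. There are exactly $L$ hidden layers, of arbitrary widths. Let $\cH(N)$ be the subclass with widths at most $N$.

Write $s(h)$ for the number of nonzero parameters of $h$, and $\iota(h)\le s(h)$ for the number of inputs with a nonzero outgoing weight. The \emph{complexity} of $h$ is
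\[
\chi(h)=\Lambda s(h)+\iota(h)\log d,\qquad\text{where }\ \Lambda=8L\log\Gamma,\quad\Gamma=3C_\sigma Bn .
\]
For the architectures of \cite{KW}, $L\asymp\log n$ and $B$ is at most polynomial in $n$, so $\Lambda\asymp(\log n)^2$.

Placing two networks side by side and averaging their output layers shows that
\begin{equation}\label{mid}
f,f'\in\cH\quad\Longrightarrow\quad\tfrac{f+f'}2\in\cH\ \text{ and }\ s\big(\tfrac{f+f'}2\big)\le s(f)+s(f').
\end{equation}
We also need the usual covering bound \cite{SH,OK}, in the following form.

\begin{lem}\label{net}
There is a finite set $\cN\subset\cH$, containing $0$, with $\sum_{f\in\cN}e^{-\chi(f)}\le2$ and the following property. Every $h\in\cH$ with $s(h)\le n$ is within uniform distance $1/n$ of some $f\in\cN$ with $s(f)=s(h)$ and $\iota(f)=\iota(h)$. The members of $\cN$ are $\Gamma^{L+1}$-Lipschitz for the maximum norm on $[0,1]^d$.
\end{lem}

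\section{Oracle inequalities and excess risk bounds in a general framework}\label{s4}
Put $n_\gamma=n^\gamma$ if $\gamma<1$ and $n_\gamma=n/\log n$ if $\gamma\ge1$. For $k\in\{1,\dots,d\}$, define
\begin{equation}\label{nstar}
n_k^*=c_0\max\big\{n_\gamma,\ n\,b_k^{-1/\gamma}\big\},\qquad b_k=k(\Lambda+\log d)+u .
\end{equation}
For a power of two $K<2n_k^*$, we define gaps $\delta_1,\dots,\delta_{K-1}$ in one of two ways.
\begin{itemize}
\item \emph{Case I}: the maximum in \eqref{nstar} is $n_\gamma$. Set $\delta_i=Q(48\cdot2^j+\log K)$, where $2^j$ is the largest power of two dividing $i$.
\item \emph{Case II}: otherwise. Set $\delta_i=\delta:=Q(4b_k)$.
\end{itemize}
In Case I, $\sum_i\delta_i\le C\sum_{j<\log_2K}K2^{-j}(2^j+\log K)^{1/\gamma}$. This is at most $CK^{1/\gamma}$ if $\gamma<1$, and at most $CK\log K$ if $\gamma\ge1$. In Case II the sum is at most $CKb_k^{1/\gamma}$. We can therefore fix $c_0=c_0(\overline\alpha,c,\gamma)\in(0,1/44]$ so that $\sum_i\delta_i\le n/2$ in both cases.

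\subsection{Oracle inequality for the SPDNN estimator}
\begin{thm}\label{thm1}
Assume (A1)--(A4). Let $N\ge n$ and
\[
\lambda_n\ge\frac{64(\Lambda+\log d)}{\mu\,n_d^*},\qquad\tau_n\le\frac1{n\,(3C_\sigma B(N\vee d))^{L+1}} .
\]
With probability at least $1-e^{-u}$, every $\widehat h_n$ that minimizes \eqref{spdnn} over $\cH(N)$ to within $1/n$ satisfies
\[
\Ex(\widehat h_n)\le\inf_{h\in\cH(N)}\big[\Ex(h)+2J_n(h)\big]+\frac{Cu}{\mu\,n_d^*}.
\]
\end{thm}

No bound on $h^*$ is assumed. Since risks in $\cH$ differ by at most $1$, the choice $u=\log n$ turns this theorem and the next into bounds in expectation, at the cost of a term $1/n$.

Let $\gamma<1$, $\Lambda\asymp(\log n)^2$ and $u=\log n$. The theorem allows $\lambda_n\asymp(\log n)^{2+2/\gamma}/n$ for fixed $d$, and $\lambda_n\asymp(\log n)^2/n^\gamma$ for any polynomial $d$. Both are smaller than the level in \eqref{old} by a power of $n$.

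\subsection{Oracle inequalities with the independent-data remainder}
In high dimension $n_d^*$ is much smaller than $n$. For the next estimator, $n_k^*$ only limits the complexity of the competitors and no longer enters the remainder.

Fix $k\in\{1,\dots,d\}$, and call $h\in\cH$ \emph{eligible} if $k=d$ or $2\iota(h)\log_2n\le k$. Thus $k=d$ excludes nothing, while a smaller $k$ restricts the number of inputs in exchange for a larger $n_k^*$. Fix also $\mu\in[0,1]$ such that either $\mu=0$ or (A4) holds with this $\mu$.

The tournament has one round for each power of two $K\in[u,2n_k^*)$, in increasing order. In round $K$, place in $\{1,\dots,n\}$ intervals $I_1<\dots<I_K$ of length $\lfloor n/(2K)\rfloor$ with $\min I_{i+1}-\max I_i=\delta_i$. Let $\Med_K(g)$ be the lower median of the $K$ averages of $g(Z_t)$ over these intervals. Set
\[
\rho_K=\frac{AK(\log n)^{1/\gamma}}n,\qquad V(f,f')=2\Med_K(g_{f,f'}^2)+4\rho_K,
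\]
where $A=A(\overline\alpha,c,\gamma)\ge1$ is fixed in Lemma \ref{key}. We say that $f'$ \emph{defeats} $f$ if
\[\Med_K(g_{f,f'})>2\sqrt{\rho_KV(f,f')}.\]

The first champion is the zero network. The pool of round $K$ consists of the current champion and of $\cN_K=\{f\in\cN\text{ eligible}:\chi(f)\le K\}$. Let $(f_1,f_2)$ maximize $V$ among pairs of undefeated pool members. The champion is updated as follows.
\begin{itemize}
\item[(a)] If $\mu^2V(f_1,f_2)>576\rho_K$, the new champion is $(f_1+f_2)/2$.
\item[(b)] Otherwise, as long as some pool member defeats the champion, it takes the champion's place.
\end{itemize}
All choices follow a fixed ordering. If every member is defeated, or if (b) cycles, the round leaves the champion unchanged. The estimator $\widetilde h_n$ is the final champion. It belongs to $\cH$ by \eqref{mid}. We make no claim about its computational cost.

\begin{thm}\label{thm2}
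Assume (A1)--(A3), and put
\[r_n(h)=\frac{(\chi(h)+u)(\log n)^{1/\gamma}}n .\]
With probability at least $1-e^{-u}$, the following bounds hold simultaneously for all eligible $h\in\cH$ with $\chi(h)+u\le n_k^*$.
\begin{enumerate}
\item[(i)] Without further assumptions, $\Ex(\widetilde h_n)\le\Ex(h)+C\sqrt{r_n(h)}$.
\item[(ii)] Under (A5), $\Ex(\widetilde h_n)\le(1+\varepsilon)\Ex(h)+C'r_n(h)^{1/(2-\vartheta)}$ for every $\varepsilon>0$, where $C'$ depends only on $(\overline\alpha,c,\gamma,\varepsilon,\vartheta,\mathcal K_1)$.
\item[(iii)] Under (A4), with the tournament run at that $\mu>0$, $\Ex(\widetilde h_n)\le\Ex(h)+Cr_n(h)/\mu$.
\end{enumerate}
\end{thm}

The estimator does not use $\vartheta$, $\mathcal K_1$ or the sparsity of the competitor. For $\gamma<1$, the range $\chi(h)\lesssim n^\gamma$ extends beyond the complexity $n^{\gamma/(\gamma+1)}$ at which \eqref{old} becomes trivial. In that case even the remainder in (i) is smaller than the one in \eqref{old}, because $\gamma/(\gamma+1)<1/2$.

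\subsection{Excess risk bounds on the class of composition H\"older functions}
Let $\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,\mathcal K)$ be the class of compositions $g_q\circ\dots\circ g_0$ introduced in \cite{SH}. Each of the $d_{i+1}$ components of $g_i$ depends on at most $t_i$ variables and has $\beta_i$-H\"older norm at most $\mathcal K$. Only $d_0=d$ may vary with $n$. Put
\[
\varrho=\min_i\frac{\beta_i\prod_{j>i}(\beta_j\wedge1)}{t_i},\qquad\phi_n=n^{-2\varrho/(2\varrho+1)} .
\]

\begin{cor}\label{cor}
Assume (A2), (A3), (A5), $h^*\in\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,\mathcal K)$ and $\log d\lesssim\log n$. Suppose that $\Ex(h)\le\mathcal K_0\|h-h^*\|_\infty^\kappa$ whenever $\|h-h^*\|_\infty\le\varepsilon_0$, for some $\kappa\ge1$ and $\mathcal K_0,\varepsilon_0>0$. Take the ReLU activation, $B=1$, $F\ge\mathcal K+1$, $L=\lceil L_0\log n\rceil$ with $L_0$ large enough, $u=\log n$ and $k=d\wedge\lceil(\log n)^2\rceil$. Then
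\[
\E\,\Ex(\widetilde h_n)\lesssim\Big(\frac{(\log n)^{3+1/\gamma}}n\Big)^{\frac{\kappa\varrho}{(2-\vartheta)\kappa\varrho+1}} .
\]
\end{cor}

In the examples of Section \ref{s2}, $\kappa=2$ and $\vartheta=1$. The rate is then $\phi_n$ up to logarithms, for every $\gamma>0$. This is the minimax rate for independent Gaussian regression, under the conditions of \cite[Theorem 3]{SH}. For $\gamma<1$, the rate in \cite{KW,KW2} is $\phi_n^{\gamma/(\gamma+1)}$, in fixed dimension.

\section{Minimax optimality for regression and classification}\label{s5}
Fix one of the following families $(\Pi_z)$ of label distributions, with its loss rescaled as in (A2).
\begin{itemize}
\item \textbf{Regression.} $\Pi_z$ is the law of $z$ plus a standard Gaussian or Laplace error, and $\ell$ is the Huber loss.
\item \textbf{Classification.} $\Pi_z$ gives mass $1/(1+e^{-z})$ to $1$ and the rest to $-1$, and $\ell$ is the logistic loss.
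\end{itemize}
For $\mathcal T\subset\cH$, let $\mathcal R_n(\mathcal T)=\inf_{\widehat h}\sup\E\,\Ex(\widehat h)$. The infimum is over all estimators. The supremum is over all processes satisfying (A3) for which $Y_0$ has conditional law $\Pi_{h^*(X_0)}$ given $X_0$, with $h^*\in\mathcal T$. We consider the sparse networks $\mathcal T_S=\{h\in\cH:s(h)\le S\}$, and the set $\mathcal T_{\rm co}$ of the $d$ coordinate maps. The latter are ReLU networks with $s=L+1$ and $\iota=1$.

\begin{thm}\label{thm3}
Take the ReLU activation, $L\ge\log_2n+4$ and $\varepsilon\in(0,1)$. There are $c_1,C_1,n_0>0$, depending only on $(\overline\alpha,c,\gamma,\varepsilon,F)$ and the model, such that the following hold for $n\ge n_0$.
\begin{enumerate}
\item[(i)] For every $d$ and $C_1L\le S\le n^{1-\varepsilon}$, $\ \mathcal R_n(\mathcal T_S)\ge c_1S(\log n)^{1/\gamma}/n$.\\
If $\log d\le n^{1-\varepsilon}$, then $\mathcal R_n(\mathcal T_{\rm co})\ge c_1(\log d)(\log n)^{1/\gamma}/n$.
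\item[(ii)] Let $\gamma<1$. If $d\ge C_1n^\gamma$ and $S\ge C_1(n^\gamma+L)$, then $\mathcal R_n(\mathcal T_S)\ge c_1$.\\
If $\log d\ge C_1n^\gamma$, then $\mathcal R_n(\mathcal T_{\rm co})\ge c_1$.
\end{enumerate}
\end{thm}

\begin{rmrk}
Let $\gamma<1$, $L\asymp\log n$ and $\Lambda\asymp(\log n)^2$.
\begin{itemize}
\item Theorem \ref{thm2}(iii) with $k=d$ and Theorem \ref{thm3} give, for some $c_2>0$,
\[
\mathcal R_n(\mathcal T_{\rm co})\asymp
\begin{cases}(\log d)(\log n)^{1/\gamma}/n&\text{if }(\log n)^3\le\log d\le c_2n^\gamma,\\ 1&\text{if }\log d\ge C_1n^\gamma.\end{cases}
\]
So the remainder $r_n(h)$ and the dimension-free range $\chi(h)\lesssim n^\gamma$ are both optimal up to constants. On $\mathcal T_S$ with polynomial $d\ge C_1n^\gamma$, both are optimal up to the factor $\Lambda$.
\item For $d\ge C_1n^\gamma$, an inequality of the form \eqref{old} with a vanishing last term forces $\lambda_n\gtrsim n^{-\gamma}$, whatever the estimator. The penalty level of Theorem \ref{thm1} is therefore optimal up to $\Lambda$ in such polynomial dimensions.
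\item For $d=n^a$ with $0<a<\gamma$, we do not know whether the power of $n$ in $n_d^*$ is optimal.
\end{itemize}
\end{rmrk}

\section{Proofs of the main results}\label{s6}
\subsection{Proof of Lemma \ref{net}}
Consider two networks of the same shape, with at most $w$ inputs and at most $w$ units per layer. Put $\Gamma_w=3C_\sigma Bw$. By induction, the outputs of layer $l$ are bounded by $\Gamma_w^l$. Suppose that the parameters, and the inputs $x,x'$, differ by at most $\eta$ coordinatewise. The discrepancy $e_l$ at layer $l$ then satisfies $e_0\le\eta$ and $e_l\le C_\sigma(wBe_{l-1}+2w\eta\Gamma_w^{l-1})$. Hence
\begin{equation}\label{pert}
|h(x)-h'(x')|\le\Gamma_w^{L+1}\eta .
\end{equation}

Let $s(h)=s\in[1,n]$ and $\iota(h)=\iota$. Delete the inputs and units that have no nonzero outgoing weight, and pad each hidden layer to $n$ units. The function is unchanged, and \eqref{pert} with $w=n$ gives the Lipschitz bound.

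Take $\eta=1/(n\Gamma^{L+1})$. Sort these networks into cells according to their set of inputs and the vector $(\lfloor\theta_j/\eta\rfloor)_j$. The number of cells is at most
\[d^\iota\big[(L+1)n(n+1)(2B/\eta+2)\big]^s\le d^\iota\Gamma^{(2L+4)s},\]
and each has diameter at most $1/n$ by \eqref{pert}. Let $\cN$ contain $0$ and one network from each nonempty cell. Then $\sum_{f\in\cN}e^{-\chi(f)}\le1+\sum_{s\ge1}(s+1)\Gamma^{-2s}\le2$. \qed

\subsection{A deviation lemma}
Let $\mathcal D$ consist of the constant $1$ and the functions $g_{f,f'}$ and $g_{f,f'}^2$, where $f,f':[0,1]^d\to[-F,F]$ are $\Gamma^{L+1}$-Lipschitz and together depend on at most $k$ coordinates.

\begin{lem}\label{key}
If $A$ is large enough, there is an event $\Omega$ with $\Pb(\Omega)\ge1-e^{-u}/2$ such that, for every $g\in\mathcal D$, every power of two $K<2n_k^*$ and every $\zeta\in(0,\frac12]$,
\begin{gather}
\E\Big[\ind_\Omega\exp\Big(\frac{\zeta K}2(P-P_n)g\Big)\Big]\le\exp(2+\zeta^2KPg^2),\label{bern}\\
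\Pb\Big(\Omega\cap\Big\{|\Med_K(g)-Pg|>\sqrt{\rho_KPg^2}+\rho_K\Big\}\Big)\le e^{1-11K}.\label{mom}
\end{gather}
\end{lem}

\noindent\textbf{Step 1: A product bound.}
Let $I_1<\dots<I_K$ be any integer intervals with gaps $\delta_i$. Let $W_i$ be a function of $(Z_t)_{t\in I_i}$ with $|W_i|\le24$, and with $W_i=0$ unless $I_i\subset[1,n]$. We define $\Omega$, events $\Omega_i\supset\Omega$ and expectation operators $\E_i$ with two properties.
\begin{itemize}
\item[(P1)] If $t,t'\in I_i\subset[1,n]$ and $g,g'\in\mathcal D$, then $|(\E_i-\E)[g(Z_t)g'(Z_{t'})]|\le17n^{-2}$ on $\Omega_i$.
\item[(P2)] If $a\ge1$ and $\E_ie^{W_i}\le a$ on $\Omega_i$ for all $i$, then $\E[\ind_\Omega\exp\sum_iW_i]\le e\,a^K$.
\end{itemize}

\emph{Case I.} Let all these events be the whole space, and let $\E_i=\E$, so that (P1) is trivial. Let $M_j$ be the largest value of $\E\exp\sum W_i$ over the dyadic groups $l2^j<i\le(l+1)2^j$. The two halves of a group of size $2^{j+1}$ are separated by $Q(48\cdot2^j+\log K)$, and the exponential attached to each half lies in $[0,e^{24\cdot2^j}]$. The covariance inequality gives $M_{j+1}\le M_j^2+1/K$. By induction $M_j\le(1+1/K)^{2^j-1}a^{2^j}$, which proves (P2).

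\emph{Case II.} For each set of $k$ coordinates, partition $[0,1]^d$ by cutting each of these coordinates into $\lceil n^2\Gamma^{L+1}\rceil\le e^\Lambda$ equal intervals. Let $\Phi$ consist of $1$ and the functions
\[\ind_{G}(x)\big(\ell(z,y)-\ell(z',y)\big)^p,\]
where $G$ is a cell of one of these partitions, $p\in\{1,2\}$, and $z,z'\in\{Fi/n^2:|i|\le n^2\}$. Then $|\Phi|\le27n^4(de^\Lambda)^k$.

Freezing $f$ and $f'$ on each cell and rounding their values changes them by at most $2F/n^2$. So each $g\in\mathcal D$ is within $4n^{-2}$ of a sum of distinct members of $\Phi$, and that sum is bounded by $1$. For $1\le v\le n$, put
\[
\Delta_v=\sum_{\varphi,\varphi'\in\Phi}\ \sum_{v\le t,t'\le n}\big|\E[\varphi(Z_t)\varphi'(Z_{t'})\mid\mathcal F_{v-\delta}]-\E[\varphi(Z_t)\varphi'(Z_{t'})]\big|,
\]
and put $\Delta_v=0$ for other $v$. Let $\Omega=\{\max_v\Delta_v\le n^{-2}\}$. By \eqref{cov}, Markov's inequality and $e^\Lambda\ge(3n)^8$,
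\[\Pb(\Omega^c)\le4n^5|\Phi|^2e^{-4b_k}\le e^{-u}/2 .\]

With $v_i=\min I_i$, take $\Omega_i=\{\Delta_{v_i}\le n^{-2}\}$ and $\E_i=\E[\,\cdot\mid\mathcal F_{v_i-\delta}]$. The approximation changes $g(Z_t)g'(Z_{t'})$ by at most $8n^{-2}$, so (P1) holds. The events $\Omega_1,\dots,\Omega_i$ and the variables $W_1,\dots,W_{i-1}$ are $\mathcal F_{v_i-\delta}$-measurable. Successive conditioning gives $\E\prod_i\ind_{\Omega_i}e^{W_i}\le a^K$, and (P2) follows.

\medskip\noindent\textbf{Step 2: Proof of \eqref{bern}.}
Let $t_1=1$ and $t_{i+1}=t_i+\delta_i$, so that $t_K\le n$. For $-n<v\le n$, let $\Sigma_v$ be the sum of $Pg-g(Z_{t_i+v})$ over those $i$ with $t_i+v\in[1,n]$. Take $I_i=\{t_i+v\}$, and $W_i=\zeta(Pg-g(Z_{t_i+v}))$ for these $i$.

Since $|W_i|\le1$, we have $e^{W_i}\le1+W_i+W_i^2$. By (P1), $\E_ie^{W_i}\le1+\zeta^2Pg^2+22n^{-2}$ on $\Omega_i$. As $22K\le n$, (P2) gives
\[\E[\ind_\Omega e^{\zeta\Sigma_v}]\le\exp(2+\zeta^2KPg^2).\]
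Each observation appears in exactly $K$ of the $2n$ sums $\Sigma_v$, so their average is $\frac K2(P-P_n)g$. Jensen's inequality yields \eqref{bern}.

\medskip\noindent\textbf{Step 3: Proof of \eqref{mom}.}
Take the intervals of round $K$, whose length is $m\ge n/(4K)$. Let $\overline g_i$ be the average of $g(Z_t)$ over $I_i$. Every covariance of the $g(Z_t)$ is at most $Pg^2$, and it is at most $4n^{-2}$ at lags $\ge Q(2\log n)$. With (P1), we obtain on $\Omega_i$
\[
\E_i(\overline g_i-Pg)^2\le\frac{2Q(2\log n)}mPg^2+\frac{55}{n^2}\le\frac CA\big(\rho_KPg^2+\rho_K^2\big).
\]
Choose $A$ so that $C/A\le e^{-24}$. Let $W_i=24$ if $|\overline g_i-Pg|>\sqrt{\rho_KPg^2}+\rho_K$, and $W_i=0$ otherwise. Chebyshev's inequality gives $\E_ie^{W_i}\le2$ on $\Omega_i$. A deviation of the median forces $\sum_iW_i\ge12K$. By (P2), the probability in \eqref{mom} is at most $e\,2^Ke^{-12K}$. \qed

\subsection{Proof of Theorem \ref{thm1}}
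We may assume $n_d^*\ge1$, since otherwise the bound is trivial. Write $\lambda=\lambda_n$ and $\epsilon_n=u/(\mu n_d^*)$. Note that $\lambda\ge2/n$ and $\epsilon_n\ge1/n$.

\medskip\noindent\textbf{Step 1: A uniform deviation bound.}
Apply \eqref{bern} with $k=d$, $\zeta=\mu/8$ and $K\in[n_d^*,2n_d^*)$. For $f,f'\in\cN$ and $x>0$,
\[\Pb\Big(\Omega\cap\Big\{(P-P_n)g_{f,f'}>\frac\mu4D(f,f')+\frac{16x}{\mu K}\Big\}\Big)\le e^{2-x}.\]
Take $x=\chi(f)+\chi(f')+u+5$. By Lemma \ref{net}, these probabilities sum to at most $4e^{-3-u}\le e^{-u}/2$. Replacing two networks by their approximations in $\cN$ changes $g$ by at most $1/n$ and $D$ by at most $2/n$. Moreover $\chi\le(\Lambda+\log d)s$. Thus, with probability at least $1-e^{-u}$,
\begin{equation}\label{unif}
(P-P_n)g_{f,f'}\le\frac\mu4D(f,f')+\frac\lambda4\big(s(f)+s(f')\big)+C\epsilon_n
\end{equation}
for all $f,f'\in\cH$ with $s(f),s(f')\le n$. We work on this event.

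\medskip\noindent\textbf{Step 2: Reduction to the penalty $\lambda s(h)$.}
For $h\in\cH(N)$, set to zero all parameters of size at most $\tau_n$, and multiply the output layer by $F/(F+1/n)$. By \eqref{pert}, the resulting network $h^\flat$ belongs to $\cH$ and $\|h-h^\flat\|_\infty\le2/n$. Hence $|g_{h,h^\flat}|\le1/n$. Also $\lambda s(h^\flat)\le J_n(h)\le\lambda s(h)$.

Let $f=\widehat h_n^\flat$, and let $h^\circ$ minimize $R+2\lambda s$ over the whole of $\cH$ to within $1/n$. Comparison with the zero network shows that $s(f),s(h^\circ)\le n$. After deleting unused units, $h^\circ\in\cH(N)$. The definition of $\widehat h_n$ therefore gives
\[P_ng_{f,h^\circ}\le\lambda s(h^\circ)-\lambda s(f)+2/n.\]
With $\Delta=R(f)-R(h^\circ)$, \eqref{unif} yields
\begin{equation}\label{basic}
\Delta\le\frac\mu4D(f,h^\circ)+\frac54\lambda s(h^\circ)-\frac34\lambda s(f)+C\epsilon_n .
\end{equation}

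\noindent\textbf{Step 3: A variance bound at the penalized oracle.}
Compare $h^\circ$ with $(f+h^\circ)/2$. By \eqref{mid} and (A4),
\[
R(h^\circ)+2\lambda s(h^\circ)-\frac1n\le R(h^\circ)+\frac\Delta2-\mu D(f,h^\circ)+2\lambda\big(s(f)+s(h^\circ)\big).
\]
Thus $\mu D(f,h^\circ)\le\Delta/2+2\lambda s(f)+1/n$. Substituting in \eqref{basic} gives $\frac78\Delta\le\frac54\lambda s(h^\circ)+C\epsilon_n$. Consequently, for every $h\in\cH(N)$,
\begin{align*}
R(\widehat h_n)&\le R(h^\circ)+2\lambda s(h^\circ)+C\epsilon_n\\
&\le R(h^\flat)+2\lambda s(h^\flat)+C\epsilon_n\le R(h)+2J_n(h)+C\epsilon_n .
\end{align*}
Subtracting $R(h^*)$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm2}}
\textbf{Step 1: All comparisons are accurate.}
The champion is random, so we list its possible values. Put $\mathcal P_K=\cN_K$ in the first round, and then
\[\mathcal P_{2K}=\cN_{2K}\cup\mathcal P_K\cup\{(f+f')/2:\ f\in\mathcal P_K,\ f'\in\cN_K\}.\]
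These sets are deterministic, and $\mathcal P_K$ contains the pool of round $K$. Lemma \ref{net} gives $|\cN_K|\le2e^K$, so $|\mathcal P_K|\le e^{4K}$ by induction.

Each member of $\mathcal P_K$ is a convex combination of at most $\log_2n$ eligible members of $\cN$. Hence $g_{f,f'}$ and $g_{f,f'}^2$ belong to $\mathcal D$ for all $f,f'\in\mathcal P_K$. Apply \eqref{mom} to all these functions. Since $\sum_{K\ge u}2e^{8K}e^{1-11K}\le e^{-u}/2$, with probability at least $1-e^{-u}$ none of the medians deviates in any round. We work on this event.

Fix a round and write $\rho=\rho_K$. For $g=g_{f,f'}$ we have $Pg^4\le Pg^2=D$. So $|\Med_K(g^2)-D|\le\sqrt{\rho D}+\rho\le(D+3\rho)/2$. For every pair in the pool it follows that
\begin{equation}\label{acc}
D+\rho\le V\le3D+7\rho,\qquad\big|\Med_K(g_{f,f'})-(R(f)-R(f'))\big|\le2\sqrt{\rho V}.
\end{equation}

\noindent\textbf{Step 2: Analysis of one round.}
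By \eqref{acc}, a network can only be defeated by one of strictly smaller risk. So a risk minimizer $f^\circ$ of the pool is undefeated, and rule (b) terminates. Also, every undefeated $f$ satisfies
\begin{equation}\label{und}
R(f)-R(f')\le4\sqrt{\rho V(f,f')}\qquad\text{for all $f'$ in the pool.}
\end{equation}
With $V^*=V(f_1,f_2)$, every undefeated member thus has risk at most $R(f^\circ)+4\sqrt{\rho V^*}$.

Under rule (a), $D(f_1,f_2)\ge(V^*-7\rho)/3\ge V^*/6$ and $4\sqrt{\rho V^*}\le\mu V^*/6$. By (A4),
\[R\big(\tfrac{f_1+f_2}2\big)\le R(f^\circ)+4\sqrt{\rho V^*}-\mu V^*/6\le R(f^\circ).\]
Under rule (b), the new champion is undefeated and its risk is at most that of the old one. If $\mu>0$, its risk is also at most $R(f^\circ)+96\rho/\mu$, because $V^*\le576\rho/\mu^2$.

In both cases the risk of the champion does not increase. The new champion $f$ satisfies, for every $f'\in\cN_K$,
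\begin{equation}\label{round}
R(f)-R(f')\le4\sqrt{\rho\,(3D(f,f')+7\rho)},\qquad\text{and}\qquad R(f)-R(f')\le96\rho/\mu\ \text{ if }\mu>0 .
\end{equation}

\noindent\textbf{Step 3: Conclusion.}
Given $h$, let $K$ be the least power of two with $K\ge\chi(h)+u$. Round $K$ takes place, and $1/n\le\rho\le2Ar_n(h)$. We may assume $\rho\le1$, since the claims are trivial otherwise. By Lemma \ref{net}, some $f'\in\cN_K$ has $R(f')\le R(h)+1/n$. By Step 2, $R(\widetilde h_n)\le R(f)$, where $f$ is the champion after round $K$. Parts (i) and (iii) now follow from \eqref{round} and $D\le1$.

For (ii), we may assume $\Ex(f)>\Ex(f')$. Then (A5) gives $D(f,f')\le4\mathcal K_1\Ex(f)^\vartheta$. By \eqref{round} and Young's inequality,
\[\Ex(f)\le\Ex(f')+\frac\varepsilon{1+\varepsilon}\Ex(f)+C'\rho^{1/(2-\vartheta)} .\]
Rearranging gives (ii). \qed

\subsection{Proof of Corollary \ref{cor}}
We use \cite[Theorem 5 and Lemma 3]{SH}, combined as in the proof of Theorem 1 of that paper. For every sufficiently large integer $M\le n$, they provide a ReLU network $h$ of depth $O(\log n)$, with parameters in $[-1,1]$, such that $s(h)\lesssim M\log n$ and $\|h-h^*\|_\infty\lesssim M^{-\varrho}$.

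We apply this on the at most $t_0d_1$ coordinates that enter $h^*$, so the constants do not depend on $d$. Identity layers on these coordinates bring the depth to $L$, at a cost of $O(L)$ weights. For large $M$ and $n$, the network $h$ belongs to $\cH$, is eligible, and has $\chi(h)\lesssim M(\log n)^3$.

Take $M\asymp(n/(\log n)^{3+1/\gamma})^{1/((2-\vartheta)\kappa\varrho+1)}$. Since $n_k^*\gtrsim n/(\log n)^{4/\gamma}$, Theorem \ref{thm2}(ii) applies for large $n$ and gives
\[\E\,\Ex(\widetilde h_n)\lesssim M^{-\kappa\varrho}+\big(M(\log n)^{3+1/\gamma}/n\big)^{1/(2-\vartheta)}+1/n .\]
This is the stated bound. \qed

\subsection{Proof of Theorem \ref{thm3}}
Part (ii) rests on a strongly mixing process whose observations fail to span the space in which they live. Inner products in the next lemma are over the field $\mathbb F_2$.

\begin{lem}\label{queue}
Let $\gamma<1$. For some $m\le Cn^\gamma$, there is a stationary process $(X_t)$ in $\mathbb F_2^m$ with the following properties.
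\begin{itemize}
\item It satisfies the mixing bound in (A3).
\item $\Pb(\langle w,X_0\rangle=1)\ge1/4$ for every $w\ne0$.
\item With probability at least $1/4$, some $w\ne0$ is orthogonal to all of $X_1,\dots,X_n$.
\end{itemize}
\end{lem}

\noindent\textbf{Step 1: Construction.}
For $0\le j\le j^*$, put $T_j=(5/4)^j$ and $m_j=\lceil T_j^\gamma\rceil$, and let $m=1+\sum_jm_j$. Items arrive in queue $j$ according to a Poisson process on $\R$ of rate $m_j/T_j$, independently for different $j$. An item leaves at the $m_j$-th later arrival in its queue, so queue $j$ always holds $m_j$ items. Each item $i$ carries an independent uniform vector $v_i\in\mathbb F_2^m$.

Given all this, draw $\xi_t$, independently for $t\in\mathbb Z$, uniformly from the vectors orthogonal to every $v_i$ present at time $t$. The process $(\xi_t)$ is stationary. The law of $\xi_0$ is invariant under invertible linear maps, and $\Pb(\xi_0=0)\le1/2$. Hence $\Pb(\langle w,\xi_0\rangle=1)\ge1/4$ for $w\ne0$. We claim that
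\begin{equation}\label{mixq}
\alpha_\xi(t)\le Ce^{-c't^\gamma}\qquad(t\ge3),
\end{equation}
where, here and in Steps 2 and 3, $C$ and $c'>0$ depend only on $\gamma$.

\medskip\noindent\textbf{Step 2: Regular arrival times.}
Fix $t\ge3$, $E\in\sigma(\xi_i,\,i\le0)$ and $E'\in\sigma(\xi_i,\,i\ge t)$. Let $\mathcal A$ be the $\sigma$-field of the arrival times. Since the queue sizes are constant and the $v_i$ are i.i.d., $\Pb(E\mid\mathcal A)$ depends only on the arrivals in $(-\infty,0]$, and $\Pb(E'\mid\mathcal A)$ only on those in $(t,\infty)$. These two variables are independent. It therefore suffices to bound the expectation of $|\Cov(\ind_E,\ind_{E'}\mid\mathcal A)|$.

Call queue $j$ \emph{slow} if $T_j\ge t/2$, which forces $j\ge1$. Call the arrivals \emph{regular} if both of the following hold.
\begin{itemize}
\item Each queue $j$ that is not slow has at least $m_j$ arrivals in $(0,t]$.
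\item For each slow $j$, each of the intervals $(-0.6T_j,0]$ and $(t,t+0.6T_j]$ contains at least $m_j/2$ arrivals in queue $j$, and at most $0.9m_{j-1}$ arrivals in queue $j-1$.
\end{itemize}
The three Poisson means are $m_jt/T_j>2m_j$, $0.6m_j$ and $0.75m_{j-1}$. By Chernoff's bounds, regularity fails with probability at most
\[\sum_{T_j<t/2}e^{-tT_j^{\gamma-1}/8}+4\sum_{T_j\ge t/2}e^{-c'T_j^\gamma}\le Ce^{-c't^\gamma}.\]
The last step holds, with a smaller $c'$, because in each sum the exponents are at least a constant times $t^\gamma$ and form a geometric sequence.

\medskip\noindent\textbf{Step 3: Shorter-lived vectors hide the longer-lived ones.}
Fix regular arrivals. Call an item \emph{shared} if it is present at both times $0$ and $t$. A shared item $i$ lies in a slow queue $j$. We attach to it a set $O_i$ of items of queue $j-1$.
\begin{itemize}
\item If $i$ arrived after $-0.6T_j$, let $O_i$ be the items present throughout $[-0.6T_j,0]$. They are present at every time $\le0$ at which $i$ is.
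\item Otherwise, regularity shows that $i$ has left by $t+0.6T_j$. Let $O_i$ be the items present throughout $[t,t+0.6T_j]$. They are present at every time $\ge t$ at which $i$ is.
\end{itemize}
In both cases $|O_i|\ge m_{j-1}/10$.

Let $v$ collect the vectors of the items present at $0$ or at $t$. Let $\varphi(v)$ and $\psi(v)$ be the conditional probabilities of $E$ and $E'$ given the arrivals and $v$. Under this conditioning the two events are independent, because no other item affects both. Expand $\varphi$ and $\psi$ in the characters $(-1)^{\sum_i\langle z_i,v_i\rangle}$. Then
\[\Cov(\ind_E,\ind_{E'}\mid\mathcal A)=\sum_{z\ne0}\widehat\varphi(z)\widehat\psi(z).\]
The function $\varphi$ involves only the items present at $0$, and $\psi$ only those present at $t$. So only those $z$ supported on shared items contribute. For such a $z\ne0$, choose $i$ in its support with the smallest queue index. Then $z$ belongs to
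\[\mathcal Z_i=\{z:\ z_i\ne0\text{ and }z_o=0\text{ for all }o\in O_i\}.\]

Suppose that $i$ is of the first kind, and let $O\subset O_i$. Replacing $v_i$ by $v_i+\sum_{o\in O}v_o$ preserves the span of the vectors present at each time $\le0$, and so preserves $\varphi$. Hence $\widehat\varphi(z)$ is unchanged when $z_i$ is added to every $z_o$, $o\in O$. Distinct pairs $(z,O)$ with $z\in\mathcal Z_i$ produce distinct characters in this way. Parseval's identity gives $\sum_{z\in\mathcal Z_i}\widehat\varphi(z)^2\le2^{-|O_i|}$.

For $i$ of the second kind, the same bound holds for $\widehat\psi$. Since $\|\varphi\|_2,\|\psi\|_2\le1$, the Cauchy--Schwarz inequality on each $\mathcal Z_i$ gives
\[|\Cov(\ind_E,\ind_{E'}\mid\mathcal A)|\le\sum_{j\text{ slow}}m_j2^{-m_{j-1}/20}\le Ce^{-c't^\gamma}.\]
This proves \eqref{mixq}.

\medskip\noindent\textbf{Step 4: Choice of the scales.}
Put $X_t=\xi_{pt}$. By \eqref{mixq}, the bound in (A3) holds for a large enough integer $p=p(\overline\alpha,c,\gamma)\ge3$. Let $j^*$ be minimal with $T_{j^*}\ge2pn$, so that $m\le Cn^\gamma$. Queue $j^*$ has at most $m_{j^*}/2$ expected arrivals in $(0,pn]$. By Markov's inequality, its newest item at time $0$ stays until time $pn$ with probability at least $1/2$. Independently, the vector of that item is nonzero with probability at least $1/2$. This proves Lemma \ref{queue}. \qed

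\medskip
We now prove the theorem. Both parts use a stationary input process and targets $h_a$, $a\in\{0,1\}^m$, with values in $\{0,1\}$ on its support. Given the inputs, the labels are independent with laws $\Pi_{h_a(X_t)}$. By the covariance inequality for $[0,1]$-valued variables, adding these labels does not increase the mixing coefficients.

For $b\in\{0,1\}$, the function $e_b(z)=\int(\ell(z,y)-\ell(b,y))\,\Pi_b(dy)$ is convex and nonnegative, and vanishes only at $b$. Hence $e_*:=\inf_z(e_0(z)+e_1(z))>0$. We bound the risk of an arbitrary estimator, averaged over uniform $a$.

\medskip\noindent\textbf{Part (i).}
Let $m\le2n^{1-\varepsilon}$ be a power of two, and let $p=\lfloor(\varepsilon\log n/(2c))^{1/\gamma}\rfloor$. Draw i.i.d. marks $\omega_t$, equal to each of $1,\dots,m$ with probability $1/(4n)$, and to $0$ otherwise. Let $X_t=i/m$, where $i$ is the latest nonzero mark among $\omega_{t-p+1},\dots,\omega_t$, or $i=0$ if there is none.

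Then $\alpha(j)=0$ for $j\ge p$. Erasing the marks up to time $0$ changes $(X_t)_{t\ge1}$ with probability at most $pm/(4n)$. So for $j<p$ and large $n$,
\[\alpha(j)\le\frac{pm}{2n}\le\overline\alpha n^{-\varepsilon/2}\le\overline\alpha e^{-cj^\gamma}.\]
For large $n$, each point $i/m$ with $i\ge1$ has mass at least $p/(8n)$. It is absent from the sample with probability at least $1-(n+p)/(4n)\ge1/2$.

Take $h_a(x)=m\sum_{i=1}^ma_i(1/m-|x-i/m|)_+$. Three layers compute the sum, and $\log_2m$ doubling layers supply the factor $m$. With identity layers added, $h_a\in\cH$ and $s(h_a)\le C(m+L)$. When $i/m$ is absent, the labels carry no information on $a_i$. The average risk is therefore at least
\[m\cdot\frac p{8n}\cdot\frac12\cdot\frac{e_*}2\gtrsim\frac{m(\log n)^{1/\gamma}}n .\]
Choosing $m\asymp S$, and setting any further input coordinates to zero, gives the bound for $\mathcal T_S$.

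\medskip\noindent\textbf{Part (ii).}
Take the process of Lemma \ref{queue}, viewed in $\{0,1\}^m$ and padded with zero coordinates. Let $r=\lceil\log_2m\rceil$. Let $h_a(x)$ be the $r$-th iterate of the tent map $2z_+-4(z-\frac12)_+$, applied to $2^{-r}\sum_ia_ix_i$. On $\{0,1\}^m$ it equals $\langle a,x\rangle$. Each tent map needs six units with parameters in $[-1,1]$, so $h_a\in\cH$ and $s(h_a)\le m+CL$ for large $n$.

Condition on inputs $X_1,\dots,X_n$ that are orthogonal to some $w\ne0$. The labels then have the same law under $a$ and under $a+w$. These two targets disagree on a set of mass at least $1/4$, so the two excess risks of any predictor sum to at least $e_*/4$. Such inputs have probability at least $1/4$. The average risk is thus at least $e_*/32$, which is the bound for $\mathcal T_S$.

\medskip\noindent\textbf{Coordinate maps.}
In either construction, replace $X_t$ by the vector $(h_a(X_t))_a\in\{0,1\}^{2^m}$. This recoding is injective on the support, and it turns each $h_a$ into a coordinate map. The same lower bounds therefore hold for $\mathcal T_{\rm co}$ when $d\ge2^m$. In (i), take for $m$ the largest power of two not exceeding $\log_2d$; the case $d=1$ is trivial. \qed

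\end{document}
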